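\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ftp}{\mathrm{FtP}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sharp Deterministic Tradeoffs for $k$-Server\\ with Machine-Learned Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the online $k$-server problem in which every request comes with an untrusted prediction of the server that should serve it. Lindermayr, Megow and Simon (ITCS 2022) gave a deterministic algorithm for the line that pays at most $\alpha$ times the cost of following the predictions. For fixed $\alpha>1$, its robustness is exponential in $k$.

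Our main result is a deterministic algorithm for every metric space with the same error-dependent guarantee and robustness $(1+o(1))\,k\alpha/(\alpha-1)$. This is optimal, including the leading constant. More generally, let $\eta$ be the excess cost of the predictions over the optimum, and require cost at most $(1+\delta)\opt+(1+\lambda)\eta$, where $0\le\delta\le\lambda$. As $k\to\infty$, the best deterministic robustness on the line and on general metrics is $(1+o(1))(1+1/\lambda)k$ if $\delta k\to\infty$, and $(2+o(1))(1+1/\lambda)k$ if $\delta k\to0$. In particular, consistency $1+o(1)$ is compatible with robustness $(1+o(1))k$, whereas the previous deterministic bound was close to $2k$. Unlike the algorithm of Lindermayr et al., ours use memory.
\end{abstract}

\section{Introduction}

In the \emph{$k$-server problem} of Manasse et al.~\cite{MMS}, there are $k\ge2$ servers in a metric space with distance $d$. Requests $r_1,\dots,r_n$ arrive one at a time, and a server has to be brought to each request before the next one is shown. The cost is the total distance traveled. An online algorithm is \emph{$\beta$-competitive} if its cost $\alg$ and the offline optimum $\opt$ always satisfy $\alg\le\beta\cdot\opt+c$. Here $c$ may depend on the initial configuration and on the parameters of the algorithm, but not on the input.

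No deterministic algorithm has a ratio below $k$~\cite{MMS}. The ratio $k$ is attained by \textsc{DoubleCoverage} on the line and on trees~\cite{CKPV,CL}. By a recent theorem of Coester et al.~\cite{CKZ}, it is attained by the work function algorithm on every metric space.

A learning-augmented algorithm~\cite{LV,PSK} also receives predictions of unknown quality. We use the model of Lindermayr et al.~\cite{LMS}, in which each request comes with the index of a server. The algorithm $\ftp$ (\emph{follow the predictions}) always moves the predicted server. We also write $\ftp$ for its cost, and the \emph{prediction error} is $\eta=\ftp-\opt$. The competitive ratio for $\eta=0$ is called \emph{consistency}, and the ratio for arbitrary predictions is called \emph{robustness}.

The main theorem of~\cite{LMS} gives, for a parameter $\mu\in(0,1]$, a variant \textsc{LambdaDC} of \textsc{DoubleCoverage} on the line with competitive ratio at most
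\begin{equation}\label{eq:lms}
\min\Big\{\alpha\Big(1+\frac{\eta}{\opt}\Big),\ \beta\Big\},
\qquad\text{where}\quad
\alpha=\sum_{i=1}^{k}\mu^{\lfloor i/2\rfloor}
\quad\text{and}\quad
\beta=\sum_{i=0}^{k-1}\mu^{-i}.
\end{equation}
If $\alpha$ is held constant, then $\beta$ is exponential in $k$. The same paper shows that exponential growth is necessary for algorithms that are memory-constrained and satisfy a locality condition. It asks about more general metrics and about the power of memory. We determine, up to lower-order terms, the best guarantee of this form that any deterministic algorithm can give for fixed $\alpha$.

\paragraph*{Further related work}
Combining online algorithms by switching between them goes back to Fiat et al.~\cite{FKLMSY,FRR}. Antoniadis et al.~\cite{ACEPS} apply this technique to predictions and obtain a deterministic guarantee of the form~\eqref{eq:lms} with $\alpha=9$ and $\beta=9k$. The randomized algorithm \textsc{Dart} of Christianson et al.~\cite{CSW} achieves $\alpha=1+\varepsilon$ and $\beta=O(k/\varepsilon)$ for $\varepsilon\in(0,1]$.

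The closest work is by Chen et al.~\cite{CLWX}. They show that the best robustness of an exactly $1$-consistent algorithm is $2k-1$. For $\delta\ge0$, they give a deterministic algorithm with cost at most $(1+\delta)\opt+C\eta_{\mathrm{pre}}$ and robustness $2k-1-c_0k\min\{1,\delta k\}$, as well as a randomized analogue. Here $\eta_{\mathrm{pre}}\ge\eta$ is an error measured over all prefixes, and $C$ and $c_0$ are absolute constants. The saving over $2k-1$ has the optimal order, but their proof gives $c_0<10^{-4}$, so the robustness bound stays close to $2k$. They also show that, for fixed $k$, the best $\beta$ in a guarantee of the form~\eqref{eq:lms} diverges as $\alpha\to1$.

\paragraph*{Our contribution}
We allow separate coefficients for $\opt$ and $\eta$. Given $\lambda>0$ and $0\le\delta\le\lambda$, we ask for
\begin{equation}\label{eq:goal}
\alg\le\min\big\{(1+\delta)\opt+(1+\lambda)\eta,\ \beta\cdot\opt\big\}+c .
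\end{equation}
The form~\eqref{eq:lms} is the case $\delta=\lambda=\alpha-1$. A smaller $\delta$ is a stronger requirement.

\begin{theorem}\label{thm:upper}
Let $k\ge2$, $\lambda>0$ and $0\le\delta\le\lambda$. On every metric space there is a deterministic online algorithm with competitive ratio at most
\[
\min\Big\{1+\delta+(1+\lambda)\frac{\eta}{\opt},\ \ \varphi\cdot\Big(1+\frac1\lambda\Big)k\Big\},
\]
where
\[
\varphi=\min\Big\{13,\ \ 2+O\big(k^{-1/6}\big),\ \ 1+O\big((k\min\{\delta,1\})^{-1/5}\big)\Big\}.
\]
The hidden constants are absolute, and the last term is omitted for $\delta=0$. The additive constant is zero if all servers start at the same point.
\end{theorem}

Both leading constants, $1$ and $2$, are best possible. The following bounds assume nothing about memory or locality.

\begin{theorem}\label{thm:lower}
Let $\lambda>0$ and $0\le\delta\le\lambda$, and suppose that a deterministic algorithm satisfies~\eqref{eq:goal}.
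\begin{enumerate}[(i),noitemsep]
\item On every metric space with more than $k$ points, $\beta\ge(1+1/\lambda)(k-1)$.
\item On the line, $\beta\ge(1+1/\lambda)(2k-4-\delta k)/(1+\delta k)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $\beta^*$ be the infimum of the values $\beta$ for which~\eqref{eq:goal} is achievable deterministically on the line. Then $\beta^*=\Theta((1+1/\lambda)k)$ for all parameters. As $k\to\infty$, uniformly in $\lambda\ge\delta$,
\[
\frac{\beta^*}{(1+1/\lambda)k}\longrightarrow
\begin{cases}
1&\text{if }\delta k\to\infty,\\
2&\text{if }\delta k\to0.
\end{cases}
\]
The same holds for the worst case over all metric spaces.
\end{corollary}

For example, with $\alpha=2$ and $k\ge3$, the robustness in~\eqref{eq:lms} is at least $2^{k-1}$, and ours is $(2+o(1))k$. With $\alpha=9$, we improve the $9k$ of~\cite{ACEPS} to $(9/8+o(1))k$. With $\delta=k^{-1/2}$ and $\lambda=k^{1/10}$, we get consistency $1+k^{-1/2}$ and robustness $k+O(k^{9/10})$. Whenever $\delta k\to\infty$ and $k\to\infty$, the choice $\lambda=2$ already improves both the robustness and the error term of the deterministic algorithm in~\cite{CLWX}. Table~\ref{tab} collects the bounds.

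\begin{table}[tb]
\centering\small
\begin{tabular}{llll}
\toprule
&Metric&Error-dependent bound&Robustness\\
\midrule
\cite{LMS}&line&$\alpha(\opt+\eta)$&$2^{\Theta(k)}$ for fixed $\alpha$\\
\cite{ACEPS} with \cite{CKZ}&any&$9(\opt+\eta)$&$9k$\\
\cite{CSW}, randomized&any&$(1+\varepsilon)(\opt+\eta)$&$O(k/\varepsilon)$\\
\cite{CLWX}&any&$(1+\delta)\opt+C\eta_{\mathrm{pre}}$&$2k-1-c_0k\min\{1,\delta k\}$\\
\midrule
Theorem~\ref{thm:upper}, $\delta k\to\infty$&any&$(1+\delta)\opt+(1+\lambda)\eta$&$(1+o(1))(1+1/\lambda)k$\\
Theorem~\ref{thm:upper}, $\delta=0$&any&$\opt+(1+\lambda)\eta$&$(2+o(1))(1+1/\lambda)k$\\
\bottomrule
\end{tabular}
\caption{Guarantees for servers that start at a common point.}\label{tab}
\end{table}

Our algorithms are not memory-constrained, and the lower-order terms decay slowly. For small $k$, \textsc{LambdaDC} can be better. In fact, Theorem~\ref{thm:lower}(i) shows that~\eqref{eq:lms} is optimal for $k=2$ even among algorithms with memory. For small $\delta k$ we do not improve the robustness of~\cite{CLWX}. What is new in that range is the asymptotically optimal dependence on $\eta$.

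The main contribution is the upper bound. Theorem~\ref{thm:lower} adapts known constructions, namely the averaging argument of~\cite{MMS} and the two-cluster instance of~\cite{CLWX}.

\section{Algorithms and Roadmap for the Analysis}

\paragraph{Notation}
A \emph{schedule} $A$ is a sequence of configurations $A_0,A_1,\dots$ of $k$ labeled servers with $r_t\in A_t$. Its cost in steps $1,\dots,t$ is $\cost_t(A)$. It is \emph{lazy} if in each step it moves one server to the request, possibly by distance zero, and moves no other server. Every schedule can be made lazy online without increasing its cost on any prefix~\cite{MMS}. Our upper bounds use only that $\ftp$ is a lazy online schedule. So it does not matter whether a predicted index is a fixed label or, as in~\cite{LMS}, a rank on the line.

We assume that all servers start at one point $o$. For a point $x$ and configurations $X,Y$, put
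\[
|x|=d(o,x),\qquad \norm X=\sum_i|x_i|,\qquad d(X,Y)=\sum_i d(x_i,y_i).
\]
A general initial configuration $C_0$ is handled by gathering the servers at some $o\in C_0$ and prepending $k$ requests that take $\ftp$ from $o$ to $C_0$. The gathering costs $\norm{C_0}$, and $\ftp$ and $\opt$ change by at most $\norm{C_0}$. This affects only $c$. We also discard leading requests at $o$, so $r_1\ne o$.

Let $P_t$ be the configuration of $\ftp$ after step $t$, and let $\ftp_t$ be its cost so far. Let $\opt_t$ be the optimal cost for $r_1,\dots,r_t$, which is known at step $t$, and let $S_t=\{o,r_1,\dots,r_t\}$. The \emph{detour} of the predictions is
\[
u_t=\ftp_t-\norm{P_t}.
\]
It certifies prediction error online. Chen et al.~\cite{CLWX} use the gap between $\ftp_t$ and the work function for the same purpose.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i),noitemsep]
\item There is a closed tour through $S_t$ of length at most $2\opt_t$. In particular, $S_t$ has diameter at most $\opt_t$.
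\item The detour $u_t$ is nondecreasing in $t$, and $u_t-2\opt_t\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), traverse the walk of each optimal server forwards and backwards. In (ii), monotonicity is the triangle inequality. Now serve $r_1,\dots,r_t$ optimally, return all servers to $o$, move to $P_t$, and continue as $\ftp$. This gives
$\opt\le2\opt_t+\norm{P_t}+\ftp-\ftp_t$, which is the claim.
\end{proof}

We use the following result as a black box.

\begin{theorem}[{\cite[Theorems 1.2 and 5.3]{CKZ}}]\label{thm:ckz}
Let $j\ge1$ servers start at $o$. Suppose that an optimal lazy solution with $j$ servers has cost $\opt^{(j)}$ and ends in $(z_1,\dots,z_j)$. Then the lazy work function algorithm pays at most $j\cdot\opt^{(j)}-\sum_{a<b}d(z_a,z_b)$.
\end{theorem}

We write $W$ for this schedule when $j=k$. On the line and on trees, the lazy version of \textsc{DoubleCoverage} can be used instead. The classical analysis~\cite{CKPV,CL} bounds its cost plus the final potential by $j\cdot\opt^{(j)}$. That potential is $j$ times the matching distance to $(z_1,\dots,z_j)$ plus the sum of the pairwise distances of the online servers, and hence at least $\sum_{a<b}d(z_a,z_b)$. Thus our results for the line do not depend on~\cite{CKZ}.

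\paragraph{When to trust the predictions}
Fix $\theta,\Lambda>0$. Let $M_t$ be the smallest integer power of $1+\theta$ that is at least $\opt_t$, and let $M_0=0$. Step $t\ge1$ is \emph{trusted} if
\[
u_t\le(\Lambda+2)M_t,
\]
and \emph{distrusted} otherwise. A maximal interval of trusted steps is a \emph{run}. A maximal interval of distrusted steps is a \emph{block}, and its \emph{size} is $M_s$, where $s$ is its last step. Let $\tau$ be the last distrusted step and $\tau'$ the last trusted step. Each is $0$ if there is no such step.

\begin{lemma}\label{lem:trust}
The sizes of all blocks sum to at most $(1+1/\theta)M_\tau$. Moreover,
\[
\Lambda M_\tau\le\eta,\qquad u_{\tau'}\le(\Lambda+2)M_n,\qquad M_n\le(1+\theta)\opt .
\]
\end{lemma}
\begin{proof}
If a block ends at $s<n$, then $(\Lambda+2)M_s<u_s\le u_{s+1}\le(\Lambda+2)M_{s+1}$. So the sizes are distinct powers of $1+\theta$, each at most $M_\tau$, and the first claim follows. If $\tau>0$, Lemma~\ref{lem:basic} gives $\eta\ge u_\tau-2M_\tau>\Lambda M_\tau$. The other two inequalities hold by definition.
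\end{proof}

\paragraph{The algorithm \textsc{Switch}}
Given online schedules $A$ and $B$, the algorithm \textsc{Switch} moves to $A_t$ in a trusted step and to $B_t$ in a distrusted step.

The obvious choice is $A=\ftp$ and $B=W$, and it gives the right order of magnitude. However, a single switch may then cost about $k\cdot\opt_t$, which is the order of the bound we want to prove. To get the right constant, we replace both schedules by \emph{tethered} versions. These cost almost no more than the originals and stay within total distance $o(k)\cdot\opt_t$ of $o$, so switching becomes negligible. If $\delta k$ is small, we cannot afford to tether $\ftp$. For this case we give a second algorithm, \textsc{Restart}.

\paragraph{Organization of the paper}
Section~\ref{sec:switch} analyzes \textsc{Switch} and proves the bound $13$ in Theorem~\ref{thm:upper}. Section~\ref{sec:sharp} proves the other two bounds, with two proofs deferred to Appendix~\ref{app}. The theorem follows by using the best of the three algorithms for the given parameters. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

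\section{Full Analysis of the Switching Rule}\label{sec:switch}

\begin{lemma}\label{lem:switch}
Let $0\le\gamma<\lambda$ and $\kappa,\sigma\ge0$. Suppose that for all $t$,
\begin{gather*}
\cost_t(A)\le(1+\gamma)\min\{\ftp_t,\ u_t+\kappa\,\opt_t\},\\
\cost_t(B)\le(1+\gamma)k\,\opt_t,\qquad d(A_t,B_t)\le\sigma\,\opt_t .
\end{gather*}
Put $K=(1+\gamma)k+2\sigma(1+1/\theta)$ and $\Lambda=K/(\lambda-\gamma)$. Then \textsc{Switch} satisfies
\begin{align*}
\alg&\le(1+\gamma)\opt+(1+\lambda)\eta,\\
\alg&\le\Big((1+\theta)\big(K+(1+\gamma)(\Lambda+2)\big)+(1+\gamma)\kappa\Big)\opt .
\end{align*}
\end{lemma}
\begin{proof}
Consider a block $\{t,\dots,s\}$. By the triangle inequality, we may account for it as follows. The algorithm moves from $A_{t-1}$ to $B_{t-1}$, follows $B$, and, if $s<n$, moves from $B_s$ to $A_s$. The two switches cost at most $2\sigma M_s$. The steps of $A$ that are followed cost at most $\cost_{\tau'}(A)$, and those of $B$ at most $\cost_\tau(B)$. By Lemma~\ref{lem:trust},
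\[
\alg\le\cost_{\tau'}(A)+KM_\tau .
\]
For the first bound, use $\cost_{\tau'}(A)\le(1+\gamma)(\opt+\eta)$ and $KM_\tau\le K\eta/\Lambda=(\lambda-\gamma)\eta$. For the second, use $\cost_{\tau'}(A)\le(1+\gamma)\big((\Lambda+2)M_n+\kappa\,\opt\big)$ and $M_\tau\le M_n\le(1+\theta)\opt$.
\end{proof}

\begin{proof}[Proof of the first bound in Theorem~\ref{thm:upper}]
Take $A=\ftp$ and $B=W$. Both are lazy, so their servers lie in $S_t$. By Lemma~\ref{lem:basic}(i) and Theorem~\ref{thm:ckz}, Lemma~\ref{lem:switch} applies with $\gamma=0$ and $\kappa=\sigma=k$. With $\theta=1$ we have $K=5k$. Thus $\alg\le\opt+(1+\lambda)\eta$, and the robustness is at most $11k+4+10k/\lambda\le13(1+1/\lambda)k$.
\end{proof}

\section{The Sharp Constants: Upper Bounds}\label{sec:sharp}

\subsection{Borrowing Idle Servers}

As long as $\opt_t\le L$, at most $h$ optimal servers ever get farther than $L/h$ from $o$. So $h$ spare servers could handle all requests beyond that distance online at cost $hL$. We have no spare servers. The next lemma shows that it suffices to have $h$ servers that stay unused, even if we do not know in advance which ones they are.

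Fix an integer $h$ with $1\le h<k$. A \emph{plan} is an online process that controls $k$ \emph{virtual} servers, initially at $o$. In step $t$, it sees the request and the prediction and may first close the open \emph{phase}, if there is one. It then moves virtual servers, one at a time, to points of $S_t$. Whenever no phase is open, it may open one and fix its \emph{scale} $L>0$.

A step \emph{belongs} to a phase if that phase is open at the end of the step. Its request $r_t$ is then called \emph{far} if $|r_t|>L/h$. Requests outside phases are never far. A virtual server is \emph{idle} if it has made no move since the current phase was opened. Moves of length zero count as moves. We require:
\begin{enumerate}[(P1),noitemsep]
\item If step $t$ belongs to a phase of scale $L$, then $\opt_t\le L$.
\item Unless $r_t$ is far, the last action of step $t$ is a move to $r_t$.
\item At every moment of a phase, at least $h$ virtual servers are idle.
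\end{enumerate}
We write $V_t$ for the virtual configuration after step $t$, and $\cost_t(V)$ for the virtual movement so far.

\begin{lemma}\label{lem:borrow}
For every plan there is an online schedule $X$ that serves all requests, keeps its servers in $S_t$, and satisfies
\[
\cost_t(X)\le\cost_t(V)+5h\sum L
\qquad\text{and}\qquad
\norm{X_t}\le\norm{V_t}+h\,\opt_t .
\]
The sum is over the scales of all phases opened in steps $1,\dots,t$.
\end{lemma}
\begin{proof}
Outside phases, the real servers occupy the virtual positions and copy all moves. Consider a phase of scale $L$. By (P1) and Lemma~\ref{lem:basic}(i), all points used during the phase are within distance $L$ of each other. For the same reason, when the phase is opened, we can number the virtual servers so that their positions $v_1,\dots,v_k$ form a path of length at most $2L$. Put $y_i=\sum_{j<i}d(v_j,v_{j+1})\in[0,2L]$.

At any moment, call the $h$ idle virtual servers with the smallest numbers \emph{lent}. They exist by (P3). We split the real servers into $h$ \emph{helpers} and $k-h$ \emph{regular} servers. The regular servers occupy the positions of the virtual servers that are not lent, and they copy their moves. There are four additional costs.
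\begin{enumerate}[(a)]
\item \emph{Opening.} The helpers are the real servers corresponding to $v_1,\dots,v_h$. They move to $o$ at cost at most $hL$.

\item \emph{Far requests.} The helpers run the algorithm of Theorem~\ref{thm:ckz} with $j=h$ on the far requests of the phase. Consider an optimal solution for the input up to any step of the phase. It costs at most $L$, and each of its servers that visits a far request travels more than $L/h$. Hence $h$ servers starting at $o$ can serve the far requests at cost at most $L$. The helpers therefore pay at most $hL$.

\item \emph{Replacements.} Suppose that the plan is about to move a lent server $i$. By (P3), some idle server is not lent. Let $j$ be the smallest such server, and note that $j>i$. The regular server representing $j$ goes from $v_j$ to $v_i$ and represents $i$ from now on, while $j$ becomes lent in place of $i$. This costs at most $y_j-y_i$, which is the increase of the sum of $y$ over the lent servers. That sum changes at no other time and stays in $[0,2hL]$. So all replacements together cost at most $2hL$.

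\item \emph{Closing.} The helpers move to the positions of the lent servers at cost at most $hL$. The real servers then occupy the virtual positions again.
\end{enumerate}
These costs add up to at most $5hL$. Far requests are served by helpers. All other requests of the phase are served by regular servers, by (P2). Finally, the regular servers contribute at most $\norm{V_t}$ to $\norm{X_t}$, and each helper contributes at most $\opt_t$.
\end{proof}

\subsection{Tethering a Schedule}

The next lemma is our main tool. The idea of not following the predictions into a distant cluster appears in~\cite[Section~4.2]{CLWX}, where one representative server handles such a cluster. Here we bound the total displacement of the servers at all times and on all inputs.

\begin{lemma}\label{lem:tether}
Let $h$ be an integer with $1\le h\le\sqrt k$, and put $\gamma=10h^2/k$ and $\kappa=11k/h$. For every lazy online schedule $A$ there is an online schedule $\widehat A$, with servers in $S_t$, such that for all $t$,
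\begin{align*}
\norm{\widehat A_t}&\le\kappa\,\opt_t,\\
\cost_t(\widehat A)&\le(1+\gamma)\min\big\{\cost_t(A),\ \cost_t(A)-\norm{A_t}+\kappa\,\opt_t\big\}.
\end{align*}
\end{lemma}
\begin{proof}
Let $L_t$ be the smallest integer power of $2$ that is at least $\opt_t$, and let $D_t=kL_t/h$. Note that $L_t\le hL_t\le D_t$. In step $t$, our plan does the following.
\begin{enumerate}[1.,noitemsep]
\item If a phase is open, close it if its scale differs from $L_t$ or if exactly $h$ servers are idle.
\item If no phase is open and $\norm{V_{t-1}}>3D_t$, open a phase of scale $L_t$.
\item Unless $r_t$ is far, move virtual server $i$ to $r_t$, where $i$ is the server used by $A$.
\end{enumerate}
Conditions (P1) and (P2) are clear. Condition (P3) holds because a phase starts with $k>h$ idle servers and each step makes at most one move. Let $\widehat A$ be the schedule given by Lemma~\ref{lem:borrow}.

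\emph{Displacement.} In a phase of scale $L$, every server that is not idle lies within $L/h$ of $o$. Hence, if step $s$ belongs to a phase and ends with exactly $h$ idle servers, then
\begin{equation}\label{eq:exhausted}
\norm{V_s}\le kL_s/h+hL_s\le2D_s .
\end{equation}
We show $\norm{V_t}\le5D_t$ by induction. If step $t$ belongs to no phase, then $\norm{V_t}\le3D_t+|r_t|\le4D_t$. Now suppose that a phase is opened in step $t$. Then $t\ge2$, and one of three cases applies:
\begin{itemize}[noitemsep]
\item step $t-1$ belongs to no phase, so $\norm{V_{t-1}}\le4D_t$;
\item $L_{t-1}\le L_t/2$, so $\norm{V_{t-1}}\le5D_t/2$ by induction;
\item step $t-1$ ended a phase with exactly $h$ idle servers, so $\norm{V_{t-1}}\le2D_t$.
\end{itemize}
Throughout the new phase, the idle servers thus contribute at most $4D_t$ and the others at most $D_t$. This completes the induction. Since $L_t\le2\opt_t$, we obtain $\norm{V_t}\le10(k/h)\opt_t$. Lemma~\ref{lem:borrow} and $h\le k/h$ now give $\norm{\widehat A_t}\le\kappa\,\opt_t$.

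\emph{Cost of the phases.} Consider a phase opened in step $t$. Let $s<t$ be the last step that belongs to an earlier phase or has $L_s<L_t$, and let $s=0$ if there is none. We claim that $\norm{V_s}\le5D_t/2$. This is clear if $s=0$ or $L_s<L_t$. Otherwise the earlier phase was closed in step $s+1$ without a change of scale, and~\eqref{eq:exhausted} applies.

Since $\norm{V_{t-1}}>3D_t$, the plan pays at least $D_t/2$ in steps $s+1,\dots,t-1$. These intervals are disjoint for different phases, and $5hL_t=\gamma D_t/2$. So Lemma~\ref{lem:borrow} gives $\cost_t(\widehat A)\le(1+\gamma)\cost_t(V)$ for all $t$.

\emph{Cost of the plan.} Virtual server $i$ visits a subsequence of the points visited by server $i$ of $A$. By the triangle inequality, $\cost_t(V)+d(V_t,A_t)\le\cost_t(A)$. The two cost bounds follow from $d(V_t,A_t)\ge0$ and from $d(V_t,A_t)\ge\norm{A_t}-\norm{V_t}\ge\norm{A_t}-\kappa\,\opt_t$.
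\end{proof}

\begin{proof}[Proof of the third bound in Theorem~\ref{thm:upper}]
We may assume $0<\delta\le1$. Put $\xi=(\delta k)^{-1/5}$. If $\xi>1/20$, the bound $13$ is already of the form $1+O(\xi)$. Otherwise let $h=\lfloor\xi^{-2}\rfloor\le k^{2/5}$. The parameters in Lemma~\ref{lem:tether} then satisfy
\[
\gamma\le10\xi\delta\le\delta/2\qquad\text{and}\qquad\kappa\le22\xi^2k .
\]
Run \textsc{Switch} with $A=\widehat{\ftp}$, $B=\widehat W$ and $\theta=\xi$. Since $d(A_t,B_t)\le\norm{A_t}+\norm{B_t}$, Lemma~\ref{lem:switch} applies with $\sigma=2\kappa$. It gives $\alg\le(1+\delta)\opt+(1+\lambda)\eta$. As $\delta\le\lambda$, we also have
\[
K=(1+\gamma)k+4\kappa\Big(1+\frac1\xi\Big)=(1+O(\xi))k,
\qquad
\Lambda\le\frac{K}{(1-10\xi)\lambda}=(1+O(\xi))\frac k\lambda .
\]
Since $\xi k\ge1$, the robustness is at most $(1+O(\xi))(1+1/\lambda)k$.
\end{proof}

\subsection{Exact Consistency}

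An algorithm with $\delta=0$ must follow good predictions, even if they take all servers far from $o$. It may later have to bring them back. The algorithm \textsc{Restart} avoids paying for such a round trip in every block.

Let $B=\widehat W$ be given by Lemma~\ref{lem:tether} with parameter $\lfloor k^{2/5}\rfloor$, so that $\gamma\le10k^{-1/5}$ and $\kappa\le22k^{3/5}$. Put
\[
h=\lfloor\sqrt k\rfloor,\qquad\theta=k^{-1/6},\qquad G=1+1/\theta,
\]
\[
E=G\Big(2\kappa+5hG+\frac{2kG}{h}+2h\Big)+\frac{2k}{G-1},
\qquad K=2k+1+\gamma k+E,\qquad\Lambda=\frac K\lambda .
\]
Then $E=O(k^{5/6})$ and $K=2k+O(k^{5/6})$. Runs and blocks are defined with these values of $\theta$ and $\Lambda$. \textsc{Restart} is the schedule that Lemma~\ref{lem:borrow}, with parameter $h$, produces from the following plan.
\begin{itemize}
\item In the first step $t$ of a block, move all servers to $o$ and then to $B_{t-1}$. Copy $B$ throughout the block.
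\item In the first step $t$ of a run that follows a block of size $M$, move all servers to $o$. Then, if $\opt_t\le GM$, open a phase of scale $GM$. Close it at the beginning of the first later step $t'$ that is distrusted, has $\opt_{t'}>GM$, or begins with exactly $h$ idle servers.
\item In every trusted step, unless the request is far, serve it with the virtual server that has the label used by $\ftp$.
\end{itemize}
Conditions (P1)--(P3) hold by construction. Let $R_t=\max_{x\in S_t}|x|$. The next two lemmas are proved in Appendix~\ref{app}. The first is an estimate from~\cite[Section~3]{CLWX}, stated in the form we need.

\begin{lemma}\label{lem:radius}
For all $t$, we have $\cost_t(W)+2kR_t\le(2k+1)\opt_t$.
\end{lemma}

\begin{lemma}\label{lem:restart}
The cost of \textsc{Restart} satisfies
\begin{align}
\alg&\le\ftp_{\tau'}+\cost_\tau(B)+2kR_\tau+EM_\tau,\label{eq:r1}\\
\alg&\le\ftp_{\tau'}+\cost_n(B)+kR_n+EM_n.\label{eq:r2}
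\end{align}
\end{lemma}

\begin{proof}[Proof of the second bound in Theorem~\ref{thm:upper}]
We have $\cost_t(B)\le\cost_t(W)+\gamma k\,\opt_t$. So Lemma~\ref{lem:radius} gives
\[
\cost_t(B)+2kR_t+EM_t\le KM_t\qquad\text{for all }t .
\]
By~\eqref{eq:r1} and Lemma~\ref{lem:trust},
\[
\alg\le\ftp+KM_\tau\le\ftp+\lambda\eta=\opt+(1+\lambda)\eta .
\]
Next, $\ftp_{\tau'}=u_{\tau'}+\norm{P_{\tau'}}\le(\Lambda+2)M_n+kR_n$. Together with~\eqref{eq:r2}, this yields
\[
\alg\le(\Lambda+2+K)M_n\le\big(2+O(k^{-1/6})\big)\Big(1+\frac1\lambda\Big)k\cdot\opt .\qedhere
\]
\end{proof}

\section{The Consistency-Robustness Tradeoff}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Fix a deterministic algorithm satisfying~\eqref{eq:goal}. As usual~\cite{MMS}, we may assume that it moves only when the request is uncovered, and then moves a single server to it. Since $\delta\le\lambda$, it satisfies $\alg\le(1+\lambda)\ftp+c$.

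For part (i), we take the $k$ offline schedules from the lower bound of Manasse et al.~\cite{MMS} and use one of them as the prediction.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Fix a set $Q$ of $k+1$ points and start with servers on $k$ of them. Always request the point of $Q$ that the algorithm does not cover. In step $t$ it then pays $d(r_t,r_{t+1})$, so $\alg\to\infty$ as $n\to\infty$.

We define $k$ lazy schedules. The $j$-th one serves $r_1$ with server $j$. We maintain that, after step $t$, the points of $Q$ left uncovered by these schedules are the $k$ distinct points of $Q\setminus\{r_t\}$. Exactly one schedule misses $r_{t+1}$, and it moves its server from $r_t$ to $r_{t+1}$. This preserves the invariant. Hence the costs of the $k$ schedules sum to at most $\alg+O(1)$.

The first schedule is determined by the requests so far, so we can let the predictions describe it. Then
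\[
\alg+O(1)\ge\ftp+(k-1)\opt\ge(\alg-c)\Big(\frac1{1+\lambda}+\frac{k-1}\beta\Big).
\]
Letting $n\to\infty$ gives $(k-1)/\beta\le\lambda/(1+\lambda)$.
\end{proof}

Part (ii) follows the two-cluster construction of Chen et al.~\cite[Section~5]{CLWX}. Their Theorems G.3 and G.4 give related lower bounds for the error $\eta$. We include a proof of the quantitative form that we need. All servers start at $o=0$, and all requests are integers. Let $X_t$ and $\alg_t$ be the configuration and the cost of the algorithm after step $t$.

\begin{lemma}\label{lem:force}
If $P_t$ consists of $k$ distinct points, then $\alg_t-\norm{X_t}\le\delta\norm{P_t}+(1+\lambda)u_t+c$.
\end{lemma}
\begin{proof}
After step $t$, request all points of $P_t$ in each of $N$ rounds, with predictions under which $\ftp$ does not move. A lazy solution that never covers all of $P_t$ in these rounds pays at least $N$. Both $\opt$ and $\alg$ are bounded independently of $N$. So for large $N$, an optimal lazy solution and the algorithm both reach $P_t$. Hence $\opt\ge\norm{P_t}$ and $\alg\ge\alg_t+\norm{P_t}-\norm{X_t}$. Since $\delta\le\lambda$,
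\[
\alg\le(1+\delta)\opt+(1+\lambda)(\ftp_t-\opt)+c\le(1+\delta)\norm{P_t}+(1+\lambda)u_t+c .
\]
The claim follows by combining the two bounds on $\alg$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
The claim is trivial for $k=2$, so let $k\ge3$. Let $a$ be a large integer, and put
\[
F=\{a+1,\dots,a+k-1\},\qquad H=\{0,\dots,k-2\}.
\]
Terms $O(1)$ are independent of $a$. To \emph{chase} the algorithm in a set means to request uncovered points of the set until all are covered. Whenever the algorithm has just moved a server within the set, the next request is the point it vacated. In that case, the distance between the two requests equals the length of the move.

\emph{Stage 1.} Request each point of $F$ once and predict a new server each time. Then chase the algorithm in $F$, with predictions under which $\ftp$ does not move. This terminates, because each request costs the algorithm at least $1$ and $\alg\le(1+\lambda)\ftp+c$.

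Let $Y$ be the total length of the algorithm's moves within $F$. It makes exactly $k-1$ other moves, so it pays $(k-1)a+Y\pm O(1)$ and ends in $F\cup\{0\}$. This is also the configuration of $\ftp$, whose detour is $0$. Lemma~\ref{lem:force} gives
\[
Y\le\delta ka+O(1).
\]
A single server can serve the whole stage at cost at most $a+Y+O(1)$.

\emph{Stage 2.} Chase the algorithm in $H$, always predicting the server that $\ftp$ left at $0$. The offline solution above still has $k-1$ servers at $0$ and can cover $H$ at cost $O(1)$. So throughout this stage,
\[
\opt\le a+Y+O(1)\le(1+\delta k)a+O(1),
\]
and the stage terminates by robustness.

Let $Y'$ be the total length of the algorithm's moves within $H$. It also brings exactly $k-2$ servers back from $F$. At the end,
\[
\alg\ge(2k-3)a+Y'-O(1),\qquad\norm{X_n}\le a+O(1),\qquad u_n\le Y'+O(1).
\]
Lemma~\ref{lem:force} now gives $(2k-4)a+Y'\le\delta ka+(1+\lambda)Y'+O(1)$, that is,
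\[
\lambda Y'\ge(2k-4-\delta k)a-O(1).
\]
Insert these bounds into $\alg\le\beta\cdot\opt+c$, divide by $a$ and let $a\to\infty$. We obtain
\[
\beta(1+\delta k)\ge2k-3+\frac{2k-4-\delta k}{\lambda}\ge\Big(1+\frac1\lambda\Big)(2k-4-\delta k).\qedhere
\]
\end{proof}

\section{Conclusion}

With memory, the exponential robustness of \textsc{LambdaDC} drops to $(1+o(1))k\alpha/(\alpha-1)$ for every fixed $\alpha>1$ and on every metric space. No deterministic algorithm has a smaller leading constant. The constant doubles when the consistency has to be $1+o(1/k)$.

We have not determined the leading constant in the window $\delta=\Theta(1/k)$. It lies between $1$ and $2$ there. The exact tradeoff for a fixed $k\ge3$ also remains open, as does the amount of memory needed to approach it.

\begin{thebibliography}{99}

\bibitem{ACEPS}
A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak, and B.~Simon.
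Online metric algorithms with untrusted predictions.
In \emph{ICML}, pages 345--355, 2020.

\bibitem{CLWX}
Z.~Chen, Y.~Liang, X.~Wang, and J.~Xin.
Optimal consistency--robustness tradeoffs for the learning-augmented $k$-server problem.
arXiv:2612.31462, 2026.

\bibitem{CSW}
N.~Christianson, J.~Shen, and A.~Wierman.
Optimal robustness-consistency tradeoffs for learning-augmented metrical task systems.
In \emph{AISTATS}, pages 9377--9399, 2023.

\bibitem{CKPV}
M.~Chrobak, H.~Karloff, T.~Payne, and S.~Vishwanathan.
New results on server problems.
\emph{SIAM J. Discret. Math.}, 4(2):172--181, 1991.

\bibitem{CL}
M.~Chrobak and L.~L. Larmore.
An optimal on-line algorithm for $k$ servers on trees.
\emph{SIAM J. Comput.}, 20(1):144--148, 1991.

\bibitem{CKZ}
C.~Coester, E.~Koutsoupias, and M.~Zbysi\'nski.
The $k$-server conjecture is true.
arXiv:2609.15979, 2026.

\bibitem{FKLMSY}
A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young.
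Competitive paging algorithms.
\emph{J. Algorithms}, 12(4):685--699, 1991.

\bibitem{FRR}
A.~Fiat, Y.~Rabani, and Y.~Ravid.
Competitive $k$-server algorithms.
\emph{J. Comput. Syst. Sci.}, 48(3):410--428, 1994.

\bibitem{LMS}
A.~Lindermayr, N.~Megow, and B.~Simon.
Double coverage with machine-learned advice.
In \emph{ITCS}, pages 99:1--99:18, 2022. arXiv:2103.01640.

\bibitem{LV}
T.~Lykouris and S.~Vassilvitskii.
Competitive caching with machine learned advice.
In \emph{ICML}, pages 3302--3311, 2018.

\bibitem{MMS}
M.~S. Manasse, L.~A. McGeoch, and D.~D. Sleator.
Competitive algorithms for server problems.
\emph{J. Algorithms}, 11(2):208--230, 1990.

\bibitem{PSK}
M.~Purohit, Z.~Svitkina, and R.~Kumar.
Improving online algorithms via ML predictions.
In \emph{NeurIPS}, pages 9684--9693, 2018.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:sharp}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
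The case $t=0$ is trivial. Take an optimal lazy solution for $r_1,\dots,r_t$, ending in $(z_1,\dots,z_k)$. Say that server $1$ visits a request $r$ with $|r|=R_t$. For every $j\ne1$, the walks of servers $1$ and $j$ show that
\[
\opt_t\ge|r|+d(r,z_1)+|z_j|\ge2R_t-d(z_1,z_j).
\]
Hence $\sum_{a<b}d(z_a,z_b)\ge(k-1)(2R_t-\opt_t)$. Theorem~\ref{thm:ckz} gives
\[
\cost_t(W)+2(k-1)R_t\le(2k-1)\opt_t .
\]
Adding $2R_t\le2\opt_t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
Copying $B$ costs at most $\cost_\tau(B)$. For a block of size $M$, the moves from $o$ to the configuration of $B$ and back cost at most $2\kappa M$. The phase that follows the block, if there is one, adds at most $5hGM$ by Lemma~\ref{lem:borrow}. It remains to bound the virtual moves that serve trusted requests and the returns to $o$ at the ends of runs.

Fix a label $i$. Let $q_1,\dots,q_m$ be the requests that virtual server $i$ serves in trusted steps. Server $i$ of $\ftp$ visits these points in the same order by step $\tau'$. Thus the lengths of the walks $o,q_1,\dots,q_m$, summed over all labels, are at most $\ftp_{\tau'}$. The remaining cost of the plan exceeds these lengths in only two ways.
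\begin{itemize}
\item \emph{Breaks.} If consecutive points $q,q'$ are served in different runs, the server pays $|q|+|q'|$ instead of $d(q,q')$. The excess is at most $2\min\{|q|,|q'|\}$. We charge it to the run in which $q'$ is served. Each run is charged at most once per label, and $q'$ is the first request that this label serves in the run.
\item \emph{Final returns.} If $q_m$ is served before step $\tau$, the server returns to $o$ once more, at cost $|q_m|\le R_\tau$.
\end{itemize}

A run that starts at step $1$ is never charged. Consider a run that follows a block of size $M$. Every break charged to it has $|q|\le M$. Call the run \emph{long} if it contains a step $t$ with $\opt_t>GM$, and \emph{short} otherwise.

A short run begins with a phase. This phase either lasts for the whole run or ends with exactly $h$ idle servers. So for all but at most $h$ of the breaks charged to the run, $q'$ is served during the phase, and then $|q'|\le GM/h$. The run is therefore charged at most $(2kG/h+2h)M$.

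By Lemma~\ref{lem:trust}, the block sizes sum to at most $GM_\tau$. Hence the moves between $o$ and $B$, the phases, and the charges to short runs together cost at most
\begin{equation}\label{eq:short}
G\Big(2\kappa+5hG+\frac{2kG}h+2h\Big)M_\tau=\Big(E-\frac{2k}{G-1}\Big)M_\tau .
\end{equation}

A long run is charged at most $2kM$, and every later block has size greater than $GM$. Fix a step $T$ and consider the long runs that end by step $T$. The sizes of the blocks preceding them grow by a factor of more than $G$ from one to the next, and the last of these sizes is less than $\opt_T/G$. So the total charge to these runs is at most
\begin{equation}\label{eq:long}
\frac{2k}{G-1}\,M_T .
\end{equation}

For~\eqref{eq:r2}, use~\eqref{eq:short} and~\eqref{eq:long} with $T=n$, and bound the final returns by $kR_n$.

For~\eqref{eq:r1}, use~\eqref{eq:short} and~\eqref{eq:long} with $T=\tau$. What remains are the final returns and the breaks charged to the run after step $\tau$, if there is one. A label with such a break serves a request after step $\tau$, so it has no final return. The excess of its break is at most $2|q|\le2R_\tau$. Thus each label contributes at most $2R_\tau$, for a total of at most $2kR_\tau$.
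\end{proof}

\end{document}
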